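\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\begin{document}
\title{How Much of the Min-Cut Capacity of Line Networks Can Be Guaranteed with Fixed-Length Packets and Unknown Traffic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random linear network codes (dense codes) asymptotically achieve the min-cut capacity of a line network under every pattern of packet losses, provided that their headers are not counted. We show that, on two or more links, no code has this property when the packet length is fixed and every bit is counted. Consider $L\geq 2$ links, packets of $s$ bits, no feedback, and a loss pattern which is arbitrary, unknown to the nodes, and independent of the message and of the nodes' shared randomness. Let $\rho(s,L)$ be the largest fraction of the min-cut capacity that can be guaranteed as the message length grows. We prove that
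\[
\frac{1}{3+6\ln L}\leq\rho(s,L)\leq 272\,\frac{s+\log\log L}{\log L}.
\]
For each fixed packet length, the guaranteed fraction thus vanishes like $1/\log L$, up to a factor $O(\log\log L)$. For short lines, $2\leq L\leq 2s^{\alpha}$ with any fixed $\alpha<1/2$, we prove that $1-\rho(s,L)=\Theta(L\log(2s)/s)$. The upper bounds on $\rho$ hold for all codes, linear or not, with unlimited memory and computation at every node.
\end{abstract}

\section{Introduction}
The main attraction of dense codes is that they need neither feedback nor a model of the traffic. Lun \emph{et al.}~\cite{LMKE} proved that they achieve the min-cut capacity for a wide class of loss processes. Maymounkov \emph{et al.}~\cite{MHL} and Heidarzadeh and Banihashemi~\cite{HB11} treated arbitrary schedules unknown to the nodes. Haeupler \emph{et al.}~\cite{HKM} showed that, over a large field, decoding succeeds with high probability at the first moment at which the min-cut allows it.

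A second line of work asks how quickly the capacity of a line network is approached. Pakzad \emph{et al.}~\cite{PFS} and Dikaliotis \emph{et al.}~\cite{DDHE} studied the delay under Bernoulli losses. Heidarzadeh and Banihashemi~\cite{HB12}, whose paper is our starting point, bounded the coding delay of binary dense codes for several kinds of traffic and any number of links.

These analyses of dense codes assume that the sink is told the global encoding vector of every packet. In~\cite{HB12}, this vector has one bit per message vector and travels in a header whose length is not charged to the code. Since the message length tends to infinity, so must the packet length. Drawing the coefficients from a shared seed does not remove the problem, because the global encoding vectors also depend on the losses over links that the sink cannot observe.

It is natural to expect that, on a line, a better code would avoid this overhead. If each link is a memoryless erasure channel with a known parameter, hop-by-hop decoding achieves the capacity with one-bit packets. If there is only one link, a random code achieves the capacity under arbitrary losses. If the links have feedback, retransmission does so on a line of any length.

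We show that the expectation is false, and we determine how large the loss is. Let $\rho(s,L)$ be the fraction of the min-cut capacity that the best code with $s$-bit packets can guarantee on $L$ links, without feedback and under arbitrary traffic, as the message length grows. Section~\ref{sec:model} gives the precise definition. Our results are the following.

\begin{itemize}
\item With a fixed packet length, no constant fraction of the capacity can be guaranteed on long lines: $\rho(s,L)=O((s+\log\log L)/\log L)$ (Theorem~\ref{thm:longconv}).
\item For fixed $s$, this is tight up to a factor $O(\log\log L)$. A dense code run over a layered link code guarantees a fraction $\Omega(1/\log L)$, even with one-bit packets (Theorem~\ref{thm:longcode}).
\item The capacity is already out of reach on two links, for every $s$. For $2\leq L\leq 2s^{\alpha}$ and fixed $\alpha<1/2$, we have $1-\rho(s,L)=\Theta(L\log(2s)/s)$ (Theorems~\ref{thm:shortconv} and~\ref{thm:shortcode}). In this range, each relay costs $\Theta(\log(2s))$ bits of every packet.
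\end{itemize}

Both impossibility results rest on one inequality (Lemma~\ref{lem:main}). It says that a relay which cannot decode what it received, and wants to pass on a substantial part of it, must spend some of the downstream capacity on describing its own losses. For the next relay, this description is data like any other. We construct traffics in which the cost is paid many times over and compounds.

\section{Network Model and Problem Setup}\label{sec:model}
We write $\log$ for the logarithm to base two, and $[n]$ for $\{1,\ldots,n\}$. Information is measured in bits.

The network has nodes $v_0,\ldots,v_L$, and link $i$ goes from $v_{i-1}$ to $v_i$. The source $v_0$ holds a message $M$, uniform on $\{0,1\}^k$, which is wanted by the sink $v_L$. In each slot $t\in[T]$, every node other than the sink sends one packet, which is a string of $s$ bits. Any header has to fit within these $s$ bits.

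A \emph{traffic} is a tuple $S=(S_1,\ldots,S_L)$ of subsets of $[T]$. The packet sent over link $i$ in slot $t$ arrives in the same slot if $t\in S_i$, and is erased otherwise. The \emph{history} of a node is the set of pairs (slot, packet) that it has received. Each node thus sees the losses on its own incoming link. There is no feedback and no reordering.

A \emph{chain} is a sequence of slots $t_1<\cdots<t_L$ with $t_i\in S_i$. The \emph{min-cut capacity} $C(S)$ is the largest number of chains no two of which use the same slot of the same link. This is the maximum flow, in packets, of the time-expanded network.

All nodes share a random seed $\omega$ of unlimited length, independent of $M$. A \emph{code} specifies the packet sent by each node in slot $t$ as an arbitrary function of $t$, of $\omega$, and of the history of the node before slot $t$ (of $M$, in the case of the source). It also specifies an estimate of $M$ as a function of $\omega$ and of the final history $O$ of the sink.

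A \emph{$(k,K,\epsilon)$-code} is a code for $T=K^2$ slots whose error probability, over $M$ and $\omega$, is at most $\epsilon$ for every fixed traffic $S$ with $C(S)\geq K$.\footnote{The horizon $K^2$ is only a convenience. The traffics used in our impossibility results last $O(K)$ slots, and our codes work for any horizon that is polynomial in $K$.} A traffic can be cut off at the first slot in which its capacity reaches $K$. Hence, with probability at least $1-\epsilon$, the coding delay of such a code is at most the time that the traffic needs to carry $K$ packets.

We define $\rho(s,L)$ as the supremum of the numbers $\rho$ for which there is a sequence of $(k,K,\epsilon)$-codes with
\[
K\to\infty,\qquad \epsilon\to0,\qquad k\geq\rho\,sK .
\]
The parameters $s$ and $L$ stay fixed in this limit. We have $\rho(s,L)\leq1$ by the cut-set bound, and $\rho(s,1)=1$ by random coding.

\section{Randomly Sampled Traffic}\label{sec:sampled}
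\subsection{A Single Link}
Suppose that a node holds a finite random variable $Z$ and sends packets $x_1(Z),\ldots,x_n(Z)\in\{0,1\}^s$ in $n$ slots. Let $\sigma_1,\sigma_2,\ldots$ be uniform on $[n]$, independent of each other and of $Z$. The $l$th \emph{sample} is
\[
Y_l=(\sigma_l,x_{\sigma_l}(Z)),
\]
and we write $Y^u=(Y_1,\ldots,Y_u)$. If the successful slots are $\sigma_1,\ldots,\sigma_u$, then what the next node receives is a function of $Y^u$. Define
\[
h_l=H(Y_l\mid Y^{l-1})-\log n,\qquad d(u)=\sum_{l=1}^{u}(h_l-h_{u+1}).
\]
The samples are exchangeable, so $s\geq h_1\geq h_2\geq\cdots\geq0$. Also $I(Z;Y^u)=\sum_{l\leq u}h_l$.

One may think of $d(u)$ as the amount of information that can be decoded from $u$ samples. It equals $I(Z;Y^u)$ if these samples determine the content of the next one, and it is zero if they say nothing about it. The following lemma shows that $d(u)$ can be comparable to $su$ for only a few orders of magnitude of $u$.

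\begin{lemma}\label{lem:scales}
If $u_1,\ldots,u_J$ are positive integers with $u_{j+1}=u_j/2$, then $\sum_{j}d(u_j)/u_j\leq 2s$.
\end{lemma}
\begin{IEEEproof}
Summation by parts gives $d(u)=\sum_{l\leq u}l(h_l-h_{l+1})$. Therefore
\[
\sum_j\frac{d(u_j)}{u_j}=\sum_{l\geq1}(h_l-h_{l+1})\sum_{j:\,u_j\geq l}\frac{l}{u_j}\leq 2h_1\leq 2s .
\]
\end{IEEEproof}

In the next lemma, $W$ stands for whatever reaches some later node. The term $I(Y^u;W)$ is the amount of downstream capacity that is used, and $I(Z;W)$ is the part of it that concerns $Z$.

\begin{lemma}\label{lem:main}
Let $W$ be a finite random variable produced from $Y^u$ and independent randomness. Let $0<\beta\leq 1$, $0<\delta\leq1$, and $\gamma=(2^s/\delta)^{\beta}$. Then
\begin{equation}\label{eq:main}
I(Z;W)\leq\frac{I(Y^u;W)}{1+\beta}+\beta\bigl(\gamma\,d(u)+\delta u\bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We compare each sample $Y_l$ with the extra sample $Y_{u+1}$, which was not used to produce $W$. Fix $l\leq u$, and consider three conditional laws on $[n]\times\{0,1\}^s$:
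\begin{itemize}
\item $P$, the law of $Y_l$ given $(Y^{l-1},W)$;
\item $Q$, the law of $Y_{u+1}$ given $(Y^{l-1},W)$;
\item $R$, the law of $Y_l$ given $Y^{l-1}$, which is also the law of $Y_{u+1}$ given $Y^{l-1}$.
\end{itemize}
Below, $\E$ without a subscript averages over $(Y^{l-1},W)$. Put $a_l=I(Y_l;W\mid Z,Y^{l-1})$. We claim that
\begin{equation}\label{eq:three}
\E\,\KL{P}{R}=I(Y_l;W\mid Y^{l-1}),\qquad
\E\,\KL{P}{Q}\leq a_l,\qquad
\E\,\KL{Q}{R}\leq h_l-h_{u+1}.
\end{equation}
The first relation is the definition of mutual information. For the second, note that the law of $Y_{u+1}$ given $(Z,Y^{l-1},W)$ and the law of $Y_l$ given $(Z,Y^{l-1})$ are both the law of one sample given $Z$. Hence $a_l$ is the average divergence between the laws of $(Z,Y_l)$ and $(Z,Y_{u+1})$ given $(Y^{l-1},W)$. Dropping the coordinate $Z$ cannot increase it. For the third,
\[
\E\,\KL{Q}{R}=I(Y_{u+1};W\mid Y^{l-1})\leq I(Y_{u+1};Y_l,\ldots,Y_u\mid Y^{l-1})=h_l-h_{u+1}.
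\]

In particular, $P\ll Q\ll R$ almost surely. Let $r=Q/R$ and $\Lambda=2^s/\delta$, so that $\gamma=\Lambda^\beta$. By~\eqref{eq:three},
\begin{align}
I(Y_l;W\mid Y^{l-1})-a_l&\leq\E\bigl[\KL{P}{R}-\KL{P}{Q}\bigr]\nonumber\\
&=\E\,\E_P\log\min\{r,\Lambda\}+\E\,\E_P\log^{+}(r/\Lambda).\label{eq:split}
\end{align}

Consider the last term. The slot is uniform on $[n]$ under both $Q$ and $R$, so $r(t,x)\leq1/R(x\mid t)$. This bound does not depend on $W$, and the average of $P$ over $W$ is $R$. Since $p\log^{+}(1/(\Lambda p))\leq1/\Lambda$ for every $p>0$, and there are $2^s$ values of $x$,
\begin{equation}\label{eq:tail}
\E\,\E_P\log^{+}(r/\Lambda)\leq 2^s/\Lambda=\delta .
\end{equation}

For the other term, define on $[0,\infty)$ the functions
\[
F(z)=z\bigl(\min\{z,\Lambda\}^{\beta}-1\bigr)-\beta(z-1),\qquad \psi(z)=z\ln z-z+1 .
\]
Both functions and their first derivatives vanish at $z=1$. On $(0,\Lambda)$,
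\[
F''(z)=\beta(1+\beta)z^{\beta-1}\leq\beta(1+\beta)\gamma\,\psi''(z).
\]
At $z=\Lambda$ the derivative of $F$ jumps down, and beyond $\Lambda$ the function $F$ is affine. Thus $\beta(1+\beta)\gamma\psi-F$ is convex, and hence nonnegative. As $\E_R\,r=1$,
\[
\ln\E_Q\min\{r,\Lambda\}^{\beta}\leq\E_Q\min\{r,\Lambda\}^{\beta}-1=\E_R F(r)\leq\beta(1+\beta)\gamma\,\E_R\psi(r),
\]
and $\E_R\psi(r)=(\ln2)\KL{Q}{R}$. We apply the variational inequality $\E_Pf\leq\KL{P}{Q}+\log\E_Q2^{f}$ to $f=\beta\log\min\{r,\Lambda\}$ and obtain
\begin{equation}\label{eq:body}
\E_P\log\min\{r,\Lambda\}\leq\frac1\beta\KL{P}{Q}+(1+\beta)\gamma\,\KL{Q}{R}.
\end{equation}

Now insert~\eqref{eq:tail} and~\eqref{eq:body} into~\eqref{eq:split}, use~\eqref{eq:three} again, and sum over $l\leq u$. The chain rule and the Markov chain $Z\to Y^u\to W$ give
\[
\sum_l a_l=I(Y^u;W\mid Z)=I(Y^u;W)-I(Z;W).
\]
The result is
\[
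I(Z;W)\leq\frac1\beta\bigl(I(Y^u;W)-I(Z;W)\bigr)+(1+\beta)\gamma\,d(u)+\delta u,
\]
which implies~\eqref{eq:main}.
\end{IEEEproof}

\subsection{Traffic Made of Rounds}
A \emph{round} on link $i$ is a block of $n$ consecutive slots during which all other links erase everything. In a \emph{plain} round of size $u\leq n$, the first $u$ slots succeed on link $i$. In a \emph{sampled} round of size $u$, the successful slots are $u$ independent uniform draws from the block. The sending node receives nothing during a round, so the previous subsection applies to each sampled round.

A \emph{round traffic} is a finite sequence of rounds, run back to back from the first slot. Its \emph{outline} $\Theta$ lists the link, the type and the size of each round. The outline may be random. The whole traffic is independent of $(M,\omega)$.

Regard each round as an edge whose capacity is its size, and let flow pass from a round on link $i$ to any later round on link $i+1$. We say that the traffic has \emph{nominal capacity at least $N$} if this network carries a flow of value $N$ for every realization of the outline. The true capacity can be smaller only because a slot may be drawn twice.

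\begin{lemma}\label{lem:fano}
Let $0<\rho'<\rho(s,L)$, and let $\Gamma$ and $b$ be positive integers. There are a positive multiple $N$ of $\Gamma$, a round length $n\geq N$, and a code, such that
\[
I(M;O\mid\omega)\geq\rho' sN
\]
for every round traffic that has at most $b$ rounds, nominal capacity at least $N$, and sampled rounds of sizes between $N/\Gamma$ and $N$.
\end{lemma}
\begin{IEEEproof}
Choose $\rho<\rho(s,L)$ and an integer $A>2$ with $(1-2/A)\rho>\rho'$. Take $(k,K,\epsilon)$-codes with $k\geq\rho sK$, $K\to\infty$ and $\epsilon\to0$. Let $N$ be the least multiple of $\Gamma$ with $(1-2/A)N\geq K$, and let $n=AN$. The traffic lasts at most $bAN\leq K^2$ slots for large $K$.

In a sampled round of size $u$, each draw repeats an earlier one with conditional probability at most $1/A$. By the Chernoff bound, with probability $1-e^{-\Omega(K)}$, every round has at least $1-2/A$ times as many successful slots as its size. Scaling the flow then gives $C(S)\geq K$. The error probability is therefore $o(1)$, uniformly over the traffics in the statement. Fano's inequality gives $I(M;O\mid\omega)\geq(1-o(1))k-1$, which exceeds $\rho'sN$ for large $K$.
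\end{IEEEproof}

\section{Arbitrary Traffic over Short Lines}\label{sec:short}
\subsection{A Bound for Every Code}
We use a traffic with two passes along the line. In the first pass, each link delivers slightly fewer packets than the previous one. A nearly optimal code must also work if this shortfall does not occur. This forces $d(u)$ to be small on every link, and Lemma~\ref{lem:main} then charges each relay separately.

\begin{theorem}\label{thm:shortconv}
For all $s\geq1$, $L\geq2$ and $0<\beta\leq1$,
\begin{equation}\label{eq:shortconv}
1-\rho(s,L)\geq\min\left\{\frac{(L-1)\beta}{16},\ \frac{2^{-(s+5)\beta}}{64L}\right\}>0 .
\end{equation}
In particular, for each $0\leq\alpha<1/2$ there is $c_\alpha>0$ such that $1-\rho(s,L)\geq c_\alpha L\log(2s)/s$ whenever $2\leq L\leq2s^{\alpha}$.
\end{theorem}
\begin{IEEEproof}
Let $0<\rho'<\rho(s,L)$, and take the code of Lemma~\ref{lem:fano} with $\Gamma=b=2L$. Put
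\[
\lambda=1-\rho',\qquad \Delta=\lambda sN,\qquad u_i=N-\frac{iN}{2L}\quad(0\leq i\leq L).
\]

In the \emph{main traffic}, the first pass consists of sampled rounds of sizes $u_1,\ldots,u_{L-1}$ on links $1,\ldots,L-1$, in this order, followed by a plain round of size $u_L=N/2$ on link $L$. The second pass consists of plain rounds of size $N/2$ on links $1,\ldots,L$. The nominal capacity is at least $N$.

Let $X_0=M$, and for $1\leq i<L$ let $X_i$ be the list of samples on link $i$. Let $W$ be the list of packets that the sink receives in the first pass. Given $\omega$, the sequence $X_0,\ldots,X_{L-1},W$ is a Markov chain. Write $I_i=I(X_i;W\mid\omega)$. Each pass gives the sink $sN/2$ bits, so Lemma~\ref{lem:fano} yields
\begin{equation}\label{eq:ends}
sN/2-\Delta\leq I_0\leq I_1\leq\cdots\leq I_{L-1}\leq sN/2 .
\end{equation}

For $1\leq i<L$, let $h_{i,l}$ and $d_i(u)$ be the quantities of Section~\ref{sec:sampled} for the sampled round on link $i$, with $Z=X_{i-1}$, averaged over $\omega$. To bound them, consider another traffic, which agrees with the main one in its first $i-1$ rounds. It continues with a sampled round of size $u_{i-1}$ on link $i$, and plain rounds of size $u_{i-1}$ on links $i+1,\ldots,L$. It ends with plain rounds of size $N-u_{i-1}$ on links $1,\ldots,L$. Its nominal capacity is also at least $N$.

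There is no feedback, so node $v_{i-1}$ sends the same packets in round $i$ of both traffics. In the new traffic, $O$ is a function of $\omega$, of the $u_{i-1}$ samples on link $i$, and of the $N-u_{i-1}$ packets of the last round. Lemma~\ref{lem:fano} gives
\[
sN-\Delta\leq\sum_{l\leq u_{i-1}}h_{i,l}+s(N-u_{i-1}),
\qquad\text{that is,}\qquad
\sum_{l\leq u_{i-1}}(s-h_{i,l})\leq\Delta .
\]
The terms of the last sum are nonnegative and nondecreasing, and $N/(2L)$ of them have $l>u_i$. Hence $s-h_{i,u_i+1}\leq2L\Delta/N$, and
\[
d_i(u_i)\leq u_i(s-h_{i,u_i+1})\leq 2L\Delta .
\]

Return to the main traffic. Take $\delta=1/32$, so that $\gamma=2^{(s+5)\beta}$, and suppose that $\lambda\leq1/(64L\gamma)$. Then $I_i\geq sN/4$ by~\eqref{eq:ends}. We apply Lemma~\ref{lem:main} for each value of $\omega$ and average:
\[
I_i-I_{i-1}\geq\beta\left(\frac{I_i}{2}-2L\gamma\Delta-\frac{N}{32}\right)
\geq\beta sN\left(\frac18-\frac1{32}-\frac1{32}\right)=\frac{\beta sN}{16}.
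\]
Summing over $1\leq i<L$ and using~\eqref{eq:ends} gives $\lambda\geq(L-1)\beta/16$. Letting $\rho'$ increase to $\rho(s,L)$ proves~\eqref{eq:shortconv}.

For the last assertion, take $\beta=(\frac12-\alpha)\log(2s)/(s+5)$. The first term in~\eqref{eq:shortconv} is then of order $L\log(2s)/s$. Since $1/L\geq L/(4s^{2\alpha})$, the second term is at least $Ls^{1/2-\alpha}/(256\sqrt2\,s)$, and $s^{1/2-\alpha}/\log(2s)$ is bounded away from zero.
\end{IEEEproof}

\subsection{A Matching Code}
In both of our codes, each node collects $m$ units of information, and $r_i(t)\leq m$ is the number of units held by $v_i$ after slot $t$. The following lemma turns a guarantee for each link into one for the line.

\begin{lemma}\label{lem:cut}
Let $r_0\equiv m$, $\nu>0$ and $c\geq0$. Suppose that whenever $i\geq1$, $0\leq t\leq T$ and $r_i(t)<m$, one of the following holds:
\begin{enumerate}
\item[(a)] $r_i(t)\geq|S_i\cap(0,t]|/\nu-c$;
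\item[(b)] there is a slot $t'\in[t]$ such that $r_{i-1}(t'-1)<m$ and
\[
r_i(t)\geq r_{i-1}(t'-1)+|S_i\cap(t',t]|/\nu-c .
\]
\end{enumerate}
If $C(S)\geq\nu(m+cL)$, then $r_L(T)=m$.
\end{lemma}
\begin{IEEEproof}
Suppose that $r_L(T)<m$. Start from $(i,t)=(L,T)$. If (a) holds, mark the slots $S_i\cap(0,t]$ of link $i$ and stop. Otherwise, mark $S_i\cap(t',t]$ and continue from $(i-1,t'-1)$. This stops at some $i\geq1$, because $r_0\equiv m$. Adding the inequalities shows that fewer than $\nu(m+cL)$ slots are marked.

Every chain contains a marked slot. Indeed, at a step $(i,t)$ of type (b), if the slot of the chain on link $i$ is at most $t$ and is unmarked, then it is at most $t'$, and its slot on link $i-1$ is at most $t'-1$. At the final step, all successful slots up to $t$ are marked. Hence $C(S)<\nu(m+cL)$.
\end{IEEEproof}

In the first code, each relay stores the packets it needs together with short labels that identify their encoding matrices. It treats the result as a growing message and sends it with a dense code. The sink undoes these encodings one link at a time.

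\begin{theorem}\label{thm:shortcode}
There is an absolute constant $C_0$ such that $\rho(s,L)\geq1-C_0L\log(2s)/s$ for all $s\geq1$ and $L\geq2$.
\end{theorem}
\begin{IEEEproof}
By taking $C_0$ large, we may assume that $L\log(2s)/s$ is smaller than any given absolute constant. Put
\[
p=s-\lceil\log(s+1)\rceil,\qquad g=\lceil\log(22s^2)\rceil,\qquad\theta=\frac{s+g}{p-1}.
\]
Then $\theta=1+O(\log(2s)/s)$, and we may assume that $\theta^L\leq3/2$. Let $w\to\infty$, and define
\[
w_1=w,\qquad w_{i+1}=\lceil\theta w_i\rceil,\qquad \nu=w_L,\qquad b_0=(p-1)w,\qquad b_i=(s+g)w_i .
\]
For large $w$, we have $w\leq w_i\leq\nu\leq2w$ and $b_{i-1}\leq(p-1)w_i$. Node $v_i$ will build $m=s$ \emph{blocks} of $b_i$ bits each, and $r_i(t)$ is the number of its completed blocks. The blocks of the source are the message, so $k=sb_0$.

\emph{Encoding on link $i$.} The seed gives each slot an independent uniform label in $[8s^2w]$, and each label an independent uniform binary matrix of size $p\times sb_{i-1}$. In slot $t$, node $v_{i-1}$ sends the number $j=r_{i-1}(t-1)$ as a header. The remaining $p$ bits are the matrix of the current label applied to its first $j$ blocks, padded with zeros.

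\emph{Storing at $v_i$.} A received packet with header $j$ is \emph{eligible} if fewer than $jw_i$ packets have been kept so far. An eligible packet is kept unless a packet with the same label has already been kept. Each $w_i$ consecutively kept packets form a block. The block lists their set of labels, and then the packets in increasing order of label. It fits in $b_i$ bits, since $\binom{8s^2w}{w_i}\leq(8es^2)^{w_i}\leq2^{gw_i}$.

\emph{Progress.} An eligible packet repeats a kept label with conditional probability at most $s\nu/(8s^2w)\leq1/(4s)$. With probability $1-o(1)$, at most $\nu$ of the first $2s\nu$ eligible packets are therefore discarded. In that case there are no further eligible packets, because $2s\nu-\nu\geq sw_i$. Assume that this holds on every link.

Suppose that $r_i(t)<s$. If all packets received up to slot $t$ were eligible, then condition (a) of Lemma~\ref{lem:cut} holds with $c=2$. Otherwise, let $t'\leq t$ be the last slot in which an ineligible packet was received. At that time $v_i$ had at least $r_{i-1}(t'-1)$ complete blocks, so $r_{i-1}(t'-1)<s$. Of the packets received in $(t',t]$, it kept all but at most $\nu$. Thus (b) holds with $c=2$. The sink therefore completes all its blocks if $C(S)\geq K$, where $K=\nu(s+2L)$.

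\emph{Decoding.} The packets in block $j$ of $v_i$ have headers at least $j$. So if $v_i$ has all its blocks, then so has $v_{i-1}$, and the blocks of $v_i$ specify a linear system for those of $v_{i-1}$. The labels and headers of the kept packets do not depend on the matrices, and the labels are distinct.

We bound the probability of a nontrivial kernel by the union bound used for block triangular matrices in~\cite{HB12}. There are at most $2^{(s-j+1)b_{i-1}}$ vectors whose first nonzero block is the $j$th. Each of them is in the kernel with probability at most $2^{-(s-j+1)pw_i}$. The system thus has a unique solution except with probability at most $s2^{-w}$. The sink solves these systems for $i=L,\ldots,1$ and obtains $M$.

Finally,
\[
\frac{k}{sK}\to\frac{p-1}{(s+2L)\theta^{L-1}}=1-O\!\left(\frac{L\log(2s)}{s}\right).
\]
\end{IEEEproof}

\section{Arbitrary Traffic over Long Lines}\label{sec:long}
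\subsection{A Bound for Every Code}
A code that aims at only a small fraction of the capacity has enough slack to let every relay decode in the traffic of Section~\ref{sec:short}. To prevent this, we hide the order of magnitude of the size of a round from its sender, and use Lemma~\ref{lem:scales}. The receiver does learn this size. We therefore split the flow leaving the receiver into smaller pieces, again of unknown sizes, and repeat.

The recursion is stated in terms of the following notion. An \emph{$(\ell,\phi)$-family} consists of an integer $\Gamma$ and, for each positive multiple $N$ of $\Gamma$ and each round length $n\geq N$, a round traffic $\mathcal{T}(N)$ on $\ell$ links with two properties.
\begin{enumerate}
\item[(i)] The number of rounds is bounded independently of $N$ and $n$. All sizes lie between $N/\Gamma$ and $N$, and the nominal capacity is at least $N$.
\item[(ii)] Let the first node hold any finite random variable $Z$ independent of the traffic, and let all nodes use any deterministic encoding functions. Then the history $O$ of the last node and the outline $\Theta$ satisfy
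\[
I(Z;O,\Theta)\leq\phi\,sN .
\]
\end{enumerate}
A single plain round of size $N$ gives a $(1,1)$-family.

\begin{lemma}\label{lem:step}
Let $0<\eta\leq\phi\leq1$ and $\beta=1/(s+\log(8/\eta))$. If there is an $(\ell,\phi)$-family, then there is an $(\ell',(1-\beta/8)\phi)$-family with $\ell'\leq2^{34/\phi}\ell$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal{T}$ and $\Gamma$ be the given family. Put
\[
J=\lceil32/\phi\rceil,\qquad\Gamma'=2^J\Gamma,\qquad\ell'=2^J(\ell+1).
\]
Then $\ell'\leq2^{J+1}\ell\leq2^{34/\phi}\ell$. Divide the new line into $2^J$ \emph{sections} of $\ell+1$ links. Section $j$ goes from $v_{a_j}$ to $v_{a_{j+1}}$, where $a_j=(j-1)(\ell+1)$.

\emph{The sizes.} Let $N$ be a multiple of $\Gamma'$. Let $U$ take values in $\{N/2,N/4,\ldots,N/2^J\}$ with
\begin{equation}\label{eq:law}
\Pr\{U=u\}=\frac{\mu}{Ju},
\end{equation}
where $\mu$ is the normalizing constant. Note that $\E U=\mu$. Draw independent copies $U_1,U_2,\ldots$ of $U$ until their sum first reaches $N/2$, and let $\tau$ be the number of draws. Then $\tau\leq2^{J-1}$, and
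\[
N/2\leq U_1+\cdots+U_\tau<N .
\]
Put $U_{\tau+1}=N-(U_1+\cdots+U_\tau)$. Every $U_j$ is a positive multiple of $N/2^J$, and hence of $\Gamma$.

\emph{The traffic.} There are $\tau+1\leq2^J$ stages, run one after another. Stage $j$ has four parts:
\begin{enumerate}
\item plain rounds of size $N$ on the links before section $j$, in order;
\item a sampled round of size $U_j$ on the first link of section $j$;
\item a fresh copy of $\mathcal{T}(U_j)$ on the other $\ell$ links of section $j$;
\item plain rounds of size $N$ on the links after section $j$, in order.
\end{enumerate}
The rounds of stage $j$ alone carry a nominal flow of value $U_j$. The nominal capacity is thus at least $\sum_jU_j=N$, and the rest of property (i) is immediate.

\emph{What the later nodes know.} Let $\Theta_j$ be the outline of part 3 of stage $j$, and let $O_j$ be what $v_{a_{j+1}}$ receives during that part. Define
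\[
W_j=(O_j,\Theta_j),\qquad\mathcal{G}_j=(U_1,W_1,\ldots,U_j,W_j),
\]
with $\mathcal{G}_0$ empty, and $\mathcal{G}_j=\mathcal{G}_{\tau+1}$ for $j>\tau+1$.

At the end of stage $j$, the outline so far and the histories of $v_{a_{j+1}}$ and of all later nodes are functions of $\mathcal{G}_j$. This follows by induction on $j$. During stage $j$, node $v_{a_{j+1}}$ receives only $O_j$. The later nodes receive packets only in part 4, whose successful slots are determined by the outline. In particular, the final pair $(O,\Theta)$ is a function of $\mathcal{G}_{\tau+1}$, and
\begin{equation}\label{eq:chain}
I(Z;O,\Theta)\leq\sum_{j=1}^{2^J}I(Z;\mathcal{G}_j\mid\mathcal{G}_{j-1}).
\end{equation}

\emph{One stage.} Until further notice, we condition on a value of $\mathcal{G}_{j-1}$ for which stage $j$ takes place. This value determines whether $j\leq\tau$ or $j=\tau+1$. It also determines the starting times of parts 2 and 3, and the histories of all nodes beyond $v_{a_j}$ at the start of part 2.

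Let $Z_j$ be the pair consisting of $Z$ and the history of $v_{a_j}$ at the start of part 2. The packets sent in part 2 are functions of $Z_j$. Since the rounds of part 1 have the fixed size $N$, the variable $Z_j$ is independent of $U_j$ and of the randomness of parts 2 and 3. Hence part 2 is an instance of Section~\ref{sec:sampled}, with a function $d(\cdot)$ that does not depend on $U_j$.

Given also $U_j=u$, let $Y^u$ be the samples of part 2. In part 3, the packets of $v_{a_j+1}$ are functions of $Y^u$, and the other nodes taking part start from fixed histories. So part 3 is a run of $\mathcal{T}(u)$ with deterministic encoding functions, in which the first node holds $Y^u$. Therefore $W_j$ is produced from $Y^u$ and independent randomness, and property (ii) of the given family yields
\begin{equation}\label{eq:inner}
I(Y^u;W_j\mid U_j=u)\leq\phi\,su .
\end{equation}

If $j=\tau+1$, then $U_j$ is fixed by the conditioning. By~\eqref{eq:inner} and data processing, $I(Z;U_j,W_j)\leq\phi sU_{\tau+1}$.

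If $j\leq\tau$, we apply Lemma~\ref{lem:main} with $\delta=\eta/8$. Our choice of $\beta$ gives $\gamma=2$, and so
\[
I(Z;W_j\mid U_j=u)\leq I(Z_j;W_j\mid U_j=u)\leq\frac{\phi su}{1+\beta}+\beta\Bigl(2d(u)+\frac{\eta u}{8}\Bigr).
\]
The size $U_j$ has the law~\eqref{eq:law} and is independent of $Z$. By Lemma~\ref{lem:scales},
\[
\E\,d(U_j)=\frac{\mu}{J}\sum_u\frac{d(u)}{u}\leq\frac{2s\mu}{J}\leq\frac{\phi s\mu}{16}.
\]
Using $1/(1+\beta)\leq1-\beta/2$ and $\eta\leq\phi s$, we find that
\[
I(Z;U_j,W_j)\leq\phi s\mu\Bigl(1-\frac\beta2+\frac\beta8+\frac\beta8\Bigr)=\Bigl(1-\frac\beta4\Bigr)\phi s\,\E U_j .
\]

\emph{All stages.} We now average over $\mathcal{G}_{j-1}$ and sum over $j$. Since the event $\{j\leq\tau\}$ is determined by $\mathcal{G}_{j-1}$, inequality~\eqref{eq:chain} gives
\[
I(Z;O,\Theta)\leq\phi s\,\E\Bigl[\Bigl(1-\frac\beta4\Bigr)\sum_{j\leq\tau}U_j+U_{\tau+1}\Bigr]\leq\Bigl(1-\frac\beta8\Bigr)\phi sN .
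\]
The last step uses $\sum_{j\leq\tau}U_j\geq N/2$. This is property (ii).
\end{IEEEproof}

Iterating the lemma gives our main result.

\begin{theorem}\label{thm:longconv}
For all $s\geq1$ and $L\geq2$,
\[
\rho(s,L)\leq272\,\frac{s+\log\log L}{\log L}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\eta$ be the right-hand side. We may assume that $\eta<1$. Let $\beta$ be as in Lemma~\ref{lem:step}. Since $8/\eta\leq\log L$, we have $1/\beta\leq s+\log\log L$.

Put $\phi_i=(1-\beta/8)^i$, and let $m$ be the first index with $\phi_m<\eta$. Starting from the $(1,1)$-family, $m$ applications of Lemma~\ref{lem:step} give an $(\ell,\phi_m)$-family with
\[
\log\ell\leq\sum_{i<m}\frac{34}{\phi_i}\leq\frac{34}{\phi_{m-1}}\cdot\frac8\beta\leq\frac{272}{\beta\eta}\leq\log L .
\]
Run its traffic on the first $\ell$ links, and then run plain rounds of size $N$ on the remaining links, in order. The nominal capacity is still at least $N$. Given $\omega$, the history of the sink is a function of the history of $v_\ell$ and of the outline. Property (ii) thus gives $I(M;O\mid\omega)\leq\eta sN$ for every code. By Lemma~\ref{lem:fano}, $\rho(s,L)\leq\eta$.
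\end{IEEEproof}

The random traffic in this proof is not tailored to the encoding functions. It defeats every code, including one designed with full knowledge of its distribution.

\subsection{A Nearly Matching Code}
The second code never forwards anything that it has not decoded. It runs an ordinary dense code on $L^2$ very long virtual packets, which we call \emph{frames}. The header of a frame is negligible. Each link devotes a share of its slots proportional to $1/a$ to the $a$th frame on offer. The number of frames that can be decoded is then proportional to the number of successful slots, up to rounding and until all of them are decoded.

\begin{theorem}\label{thm:longcode}
For all $s\geq1$ and $L\geq2$,
\[
\rho(s,L)\geq\frac{1}{3+6\ln L}.
\]
\end{theorem}
\begin{IEEEproof}
Let $m=L^2$ and $\mathcal{H}=\sum_{a\leq m}1/a\leq1+2\ln L$. Fix $\zeta>0$, let $w\to\infty$, and put
\[
B=sw-\lceil\sqrt w\rceil,\qquad q=2^{\lceil\log w\rceil},\qquad\nu=\lceil(1+\zeta)\mathcal{H}w\rceil,\qquad K=3m\nu .
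\]
A frame is a vector over $\F_q$ of length $\lfloor B/\log q\rfloor$, padded to $B$ bits. The source holds $m$ frames. Their first $m$ coordinates form the identity matrix, and their other coordinates carry the message. Thus $k=(1-o(1))msw$, and any basis of their span determines $M$. Node $v_i$ keeps a list of linearly independent frames, whose length after slot $t$ is $r_i(t)$.

\emph{Encoding on link $i$.} Slot $t$ belongs to \emph{epoch} $j=\lfloor r_{i-1}(t-1)/L\rfloor\in\{0,\ldots,L\}$. For each epoch $j$ and each $a\in[m]$, the seed gives an independent vector $\xi_{j,a}$, uniform on the subspace of $\F_q^m$ supported on the first $jL$ coordinates. Let $f_{j,a}$ be the combination of the first $jL$ frames of $v_{i-1}$ with these coefficients.

For each slot $t$, the seed also gives an independent label $a_t\in[m]$ with $\Pr\{a_t=a\}=1/(a\mathcal{H})$, and an independent uniform binary matrix $G_t$ of size $s\times B$. In a slot $t$ of epoch $j$, node $v_{i-1}$ sends $G_tf_{j,a_t}$.

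\emph{Decoding at $v_i$.} The receiver is not told the epochs. After each reception, it looks at the last $w$ packets received with the same label, if there are that many. It accepts every $B$-bit string that is consistent with all of them. It appends an accepted frame to its list if the frame is independent of the list and the list has fewer than $m$ entries.

We exclude three events on each link.

First, a string might be accepted under label $a$ although it differs from all the frames $f_{j,a}$ in use. These frames and the epochs do not depend on the matrices of link $i$. Such a string is therefore consistent with $w$ given packets with probability $2^{-sw}$. The event has probability at most $T2^{B-sw}\leq K^22^{-\sqrt w}=o(1)$.

Second, for some $j$ and $a$, epoch $j$ might contain at least $a\nu$ successful slots, with fewer than $w$ of the first $a\nu$ carrying label $a$. The epochs do not depend on the labels of link $i$, so the latter count is binomial with mean at least $(1+\zeta)w$. The event has probability $o(1)$ by the Chernoff bound.

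Third, for some $x_1,\ldots,x_L\in\{0,\ldots,m\}$, the span of $\{\xi_{j,a}:1\leq j\leq L,\ a\leq x_j\}$ might have dimension different from
\begin{equation}\label{eq:rank}
\min_{0\leq j\leq L}\bigl(jL+x_{j+1}+\cdots+x_L\bigr).
\end{equation}
Expose these vectors in order of epoch. A vector of epoch $j$ increases the dimension with probability at least $1-1/q$, unless the dimension is already $jL$. If all these increases occur, epoch $j$ changes the dimension from $y$ to $\min\{y+x_j,jL\}$, which gives~\eqref{eq:rank}. The numbers of vectors and of tuples depend only on $L$, so the event has probability $O(1/q)=o(1)$.

Suppose that none of these events occurs. Then all lists lie in the span of the source frames. Fix $i$ and $t$ with $r_i(t)<m$. Let $n_j$ be the number of successful slots of epoch $j$ up to slot $t$, and let $x_j=\min\{m,\lfloor n_j/\nu\rfloor\}$. Node $v_i$ has accepted $f_{j,a}$ for all $a\leq x_j$. By~\eqref{eq:rank}, there is an index $j$ with
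\[
m>r_i(t)\geq jL+x_{j+1}+\cdots+x_L .
\]
It follows that $j<L$ and that each of $x_{j+1},\ldots,x_L$ is smaller than $m$. Hence
\[
r_i(t)\geq jL+(n_{j+1}+\cdots+n_L)/\nu-L .
\]
If no slot up to $t$ lies in an epoch numbered $j$ or lower, this gives condition (a) of Lemma~\ref{lem:cut} with $c=2L$. Otherwise, let $t'$ be the last such slot. Then $r_{i-1}(t'-1)<(j+1)L\leq m$, and condition (b) holds with $c=2L$.

Since $K=\nu(m+2L^2)$, the sink collects a basis whenever $C(S)\geq K$. Finally, $k/(sK)\to1/(3(1+\zeta)\mathcal{H})$, and $\zeta$ is arbitrary.
\end{IEEEproof}

\section{Comparison with the Existing Literature}
\subsection{Achievable Rates}
The analyses of dense codes in~\cite{LMKE,MHL,HB11,HKM,PFS,DDHE,HB12} do not charge for the global encoding vectors. Dana \emph{et al.}~\cite{DGPHE} achieve the cut-set bound of erasure networks when the sink is given the locations of all erasures, and observe that this side information is cheap for long packets. Shrader and Ephremides~\cite{SE} study the header overhead of random linear coding on a single link.

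Theorem~\ref{thm:shortcode} agrees with these works, since $\rho(s,L)\to1$ as $s\to\infty$ for fixed $L$. Its code follows the idea of forwarding the erasure locations, with labels and quotas added so that the cost stays bounded under arbitrary traffic. Theorems~\ref{thm:shortconv} and~\ref{thm:longconv} show that the cost is not an artifact of headers or of linear coding. They also show that, for fixed $s$, feedback on each link improves the guaranteed rate by a factor that is unbounded in $L$.

Pakzad \emph{et al.}~\cite{PFS} point out by an example that adapting to unknown loss rates conflicts with jointly optimizing delay and rate. We do not know of an earlier converse that separates the guaranteed rate of unrestricted codes on an erasure line from its min-cut capacity.

Rates that decay with the length of a line are known when the relays are restricted. Niesen \emph{et al.}~\cite{NFT} study relays that process blocks of bounded length. Wang \emph{et al.}~\cite{WYDZ} study batched codes, and also meet the order $1/\log L$ when the batch size is constant. Their links are memoryless, and the loss disappears when the restriction is lifted. In Theorem~\ref{thm:longconv}, the relays are unrestricted and the message length tends to infinity first.

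\subsection{Methods}
Lemma~\ref{lem:main} is a strong data processing inequality in the spirit of Ahlswede and G\'acs~\cite{AG}, with a correction for the decodable part of the input. The tension that it expresses, between the noise in a relay's description and the undecoded information which that description can carry, is known from the converses for relay channels of Zhang~\cite{Zhang}, Wu, Barnes and \"Ozg\"ur~\cite{WBO}, and Liu and \"Ozg\"ur~\cite{LO}. Our recursion needs two further features. The bound is linear in $I(Y^u;W)$, so that losses multiply. Its correction term is summable over scales by Lemma~\ref{lem:scales}.

Lemma~\ref{lem:scales} is an entropy version of the rate constraint for priority encoding transmission of Albanese \emph{et al.}~\cite{PET}. The layering in Theorem~\ref{thm:longcode} is an instance of the same idea, which goes back to Cover's broadcast approach to unknown channels~\cite{Cover}.

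\subsection{What Remains Open}
For fixed $s$, Theorems~\ref{thm:longconv} and~\ref{thm:longcode} differ by a factor $O(\log\log L)$. The dependence on $s$ for long lines is less well understood. To guarantee a fixed positive fraction of the capacity, Theorem~\ref{thm:longconv} requires packets of $\Omega(\log L)$ bits, while Theorem~\ref{thm:shortcode} uses $O(L\log L)$ bits. We have not optimized any constant, and Theorem~\ref{thm:longconv} is informative only when $L$ is exponentially large in $s$. For packets that are long compared with the line, the relevant statements are Theorems~\ref{thm:shortconv} and~\ref{thm:shortcode}, which leave the leading constant undetermined.

\end{document}
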